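# Entanglement Swapping with Finite Memory and Finite Lifetime: Capacity Bounds and Protocol Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum switch with unlimited, perfect memory has a simple polytope $\Lambda$ as its capacity region. We bound how much of $\Lambda$ remains when memory is finite and stored EPR pairs suffer heralded losses at a rate that does not decrease with age. Suppose that a switch with $K$ end nodes can perform $K$ swaps per time slot. If each interface can keep $B$ pairs from one slot to the next without loss, the switch supports the fraction $2B/(2B+1)$ of $\Lambda$ for all link success probabilities. For every $K\ge2$, no larger constant has this property. With a cutoff age $L$, memory at least $L$, and success probabilities at least $p$, the switch supports the fraction $2pL/(2pL+1)$, and the worst-case loss is determined up to a factor $1-p$. Both results follow from one bound for general memory sizes and lifetimes. A weaker bound holds when fewer than $K$ swaps per slot are allowed. The bounds are achieved without knowledge of the request rates, for all exogenous stationary ergodic requests with finite mean.

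**Index Terms:** quantum switch, capacity region, quantum memory, decoherence

## I. Introduction

Applications of quantum networks, from key distribution to distributed computing, consume entanglement between distant users. A quantum switch supplies it by creating Einstein–Podolsky–Rosen (EPR) pairs with each end node and joining them through entanglement swapping. Links succeed at random times, so a pair usually has to wait in memory for a partner.

Dai, Rinaldi, and Towsley [1] determined which request rates a switch can sustain when this waiting is free, that is, when memory is unlimited and qubits never decohere. Their capacity region $\Lambda$ is given by one inequality per link and one for the swap budget. They left finite memory and finite lifetime as an open direction. This manuscript addresses two questions. What fraction of $\Lambda$ can be guaranteed with given memory hardware? Can a protocol achieve that fraction without knowing the traffic?

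The difficulty is that a swap needs two interfaces at once, and their memories are dependent. Scheduling a swap and applying a union bound to the two memories gives a loose estimate. We instead let each newly generated pair look for a stored partner, so that each swap depends on a single memory. Prices at the interfaces decide when a new pair should be stored instead. Our contributions are as follows.

- We extend the capacity theorem of [1] to an inner bound for arbitrary memory sizes and heralded losses with nondecreasing hazard (Theorem 1). Each interface enters through one number, defined by a single queue. For ideal memories the bound equals $\Lambda$.
- For switches that allow $K$ swaps per slot, we show that two end nodes are the worst case in the limit of weak links (Theorem 3 and Corollary 1). Without losses, the optimal guarantee over all link probabilities is exactly $2B/(2B+1)$. For identical interfaces with finite memory and success probability $p$, our fraction is within $p$ of the optimum, for every lifetime law in the model.
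- We give a protocol that achieves the inner bound using only the hardware parameters and its observations (Theorem 2). It works for exogenous stationary ergodic requests with finite mean. The second-moment bound and Assumption 1 of [1] are not needed.

## II. Background

We call an EPR pair shared by the switch and an end node a *link pair*. A swap consumes one link pair at each of two interfaces. If it succeeds, the two end nodes share an EPR pair, which serves one request.

We describe decoherence by a *hazard sequence* $h(0)\le h(1)\le\cdots$ in $[0,1]$. A stored pair of age $a$ is lost before the next slot with probability $h(a)$, and the switch learns of the loss. Perfect memory has $h\equiv0$, and a constant $h$ gives geometric lifetimes.

A *cutoff* $L\ge1$ means that $h(a)=0$ for $a<L$ and $h(a)=1$ for $a\ge L$. This models discarding a pair when its fidelity reaches a threshold, as in the simulations of [1]. Fidelity enters our model only through $h$.

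## III. Related Work

The total throughput of a saturated switch with finite memory is analyzed in [2]. When requests queue, the capacity region is known for pairs that last one slot [3], [4] and for pairs that last forever [1], [4]. Geometric lifetimes are treated in [5] for switches with two or three links. For general topologies, [6] characterizes capacity and optimal scheduling through a Markov decision process. That description is exact, but its state space is exponential in the number of links.

The closest work is that of Srikant [7]. For geometric lifetimes and i.i.d. requests of finite variance, he guarantees the fraction $\min_{ij}[C_i+C_j-1]^+$ of a linear programming bound. Here $C_j$ is the probability that a reference queue is nonempty. As decoherence and the link probabilities vanish, in that order, this fraction tends to $(B-1)/(B+1)$. Our result differs in three respects. First, our constant $2B/(2B+1)$ is optimal, and its loss is smaller by a factor approaching four. Second, we allow every nondecreasing hazard, including cutoffs. Third, we allow ergodic requests with only a first moment.

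The models also differ. In [7], a new pair occupies a memory slot and an interface takes part in at most one swap per slot. We follow [1] in letting a new pair be used at once and in allowing several swaps per interface. Reserving a memory slot for the new pair replaces $B$ by $B-1$ in our bounds. For link probabilities near one, the factor in [7] can exceed ours, although it multiplies a polytope with additional odd-set constraints. When fewer than $K$ swaps per slot are allowed, we use the union-bound idea of [7] and claim no better constant.

Dynamic matching with departures is a related subject. Constant-factor reward guarantees appear in [8]–[10], and asymptotic guarantees under a nondegeneracy condition in [11]. We borrow two ideas from online matching. Arrivals choose partners at random according to a fractional solution, as in [8], [12]. Node prices solve a fixed-point equation, in the spirit of [13]. We also use backlogs as weights [14] and frames that grow with the backlog [15].

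## IV. System Model

The end nodes are $\mathcal K=\{1,\dots,K\}$, with $K\ge2$, and $\mathcal P$ is the set of unordered pairs of distinct nodes. Rates, backlogs, flows, and weights are vectors indexed by $\mathcal P$, and $\|\cdot\|$ is the Euclidean norm. Four kinds of events occur in slot $t$.

*Entanglement Generation:* Interface $j$ obtains $C_j(t)\sim\mathrm{Bernoulli}(p_j)$ link pairs, where $p_j\in(0,1]$. Such a pair is *fresh* and has age $0$. Pairs from earlier slots are *stored*.

*Entanglement Swapping:* Using fresh or stored pairs, the switch performs $F_{ij}(t)$ swaps for nodes $i$ and $j$. The total is at most $W\in\{1,2,\dots,\infty\}$. Each swap succeeds with probability $q\in(0,1]$, and $\mu_{ij}(t)$ counts the successes.

*Storage and Loss:* Interface $j$ keeps at most $B_j\in\{1,2,\dots,\infty\}$ of its remaining pairs and discards the others. The kept pairs undergo losses with hazard sequence $h_j$, and the survivors age by one.

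*Entanglement Request:* $A_{ij}(t)$ requests arrive for nodes $i$ and $j$. The vector process $A(t)$ is stationary with finite mean $\lambda$, and each coordinate is ergodic.

The random outcomes of generation, swapping, and loss are mutually independent. Requests are exogenous, meaning independent of these outcomes and of the protocol's random choices.

### A. System Dynamics

All memories and request queues start empty. The backlog evolves as
$$U(t+1)=[U(t)+A(t)-\mu(t)]^+ .$$
Thus surplus end-to-end pairs are dropped. Our upper bounds remain valid if they can be kept forever, as in [1].

The state of a memory is a list of ages $X=(a_1\le\dots\le a_n)$, with $|X|=n$. We use the following notation.

| Notation | Definition |
|---|---|
| $X^k$ | the $\min\{k,n\}$ youngest pairs (empty if $k\le0$) |
| $X^-$ | $X^{n-1}$, the list without its oldest pair |
| $X\setminus k$ | the list without its $k$th entry |
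| $0X$ | the list with a fresh pair added in front |
| $X\preceq X'$ | $X'$ has at least $n$ entries, and $a'_k\le a_k$ for $k\le n$ |

Equivalently, $X\preceq X'$ if the pairs of $X$ can be assigned to distinct pairs of $X'$ that are no older.

An *update with $d$ calls and admission $z\in\{0,1\}$* consists of four operations. The $\min\{d,|X|\}$ oldest pairs are removed, and that many calls are said to be *answered*. A fresh pair is added if $z=1$. The $B$ youngest pairs are kept. Finally, losses and ageing take place.

### B. Stability and Capacity Region

We use the stability notion of [1].

**Definition 1.** The switch is *stable* if, for all $\{i,j\}\in\mathcal P$,
$$\lim_{V\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P[U_{ij}(t)>V]=0 .$$

**Definition 2.** The *capacity region* $\Lambda^*$ is the closure of the set of $\lambda$ such that every request process with mean $\lambda$ is stabilized by some protocol.

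Replacing "every request process" by "some request process" changes none of our results. Define
$$\mathcal F=\Big\{f\ge0:\ \sum_{i\ne j}f_{ij}\le p_j\ \ \forall j,\quad \sum_{\mathcal P}f_{ij}\le W\Big\},$$
and, for $\rho\in[0,1]^{\mathcal P}$,
$$\Lambda(\rho)=\{\lambda\ge0:\ \exists f\in\mathcal F\text{ such that }\lambda_{ij}\le q\rho_{ij}f_{ij}\ \ \forall\{i,j\}\}.$$
The ideal region of [1] is $\Lambda=q\mathcal F$.

The *reference queue* with parameters $(p,B,h)$, $B<\infty$, is a single memory that starts empty. In each slot it is updated with an independent $\mathrm{Bernoulli}(p)$ admission and an independent number $G$ of calls, where
$$\mathbb P[G=d]=\frac{p^d}{(1+p)^{d+1}},\qquad d\ge0 .$$
Calls and admissions both have rate $p$. The *yield* of the queue is
$$\kappa(p,B,h)=\lim_{n\to\infty}\frac{\mathbb E[\text{calls answered in }n\text{ slots}]}{np}.$$
Appendix C shows that the limit exists. We set $\kappa(p,\infty,h)=\sup_B\kappa(p,B,h)$.

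**Theorem 1 (Capacity Region).** *Let the hazard sequences be nondecreasing. Put $\kappa_j=\kappa(p_j,B_j,h_j)$, $\rho_j=2\kappa_j/(1+\kappa_j)$, and*
$$\rho_{ij}=\begin{cases}\min\{\rho_i,\rho_j\},&W\ge K,\\ [\kappa_i+\kappa_j-1]^+,&W<K.\end{cases}\tag{1}$$
*Then $\Lambda(\rho)\subseteq\Lambda^*\subseteq\Lambda$.*

The factor for a node pair depends only on its own two interfaces, so a poor memory does not reduce the guarantee for other users. The outer bound is proved in Appendix A. The inner bound is proved in the next two sections. The following lemma, proved in Appendix B, makes it explicit.

**Lemma 1.** *The yield has the following properties.*

1. *It is nondecreasing in $B$ and nonincreasing in $h$.*
2. *If $h\equiv0$, then $\kappa=1-1/(B+1)$.*
3. *For a cutoff $L\le B$, $\kappa=pL/(pL+1)$.*
4. *If $h(a)\le\gamma$ for all $a<L$, where $L\le\infty$, then*
$$1-\kappa\le\frac1{B+1}+\frac1{pL+1}+2\sqrt{\gamma/p}.$$

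For $B_j=\infty$ and $h_j\equiv0$ we get $\rho_{ij}=1$ for every $W$, which recovers the capacity theorem of [1]. For $W\ge K$ and no losses, one memory slot per interface already gives two thirds of $\Lambda$, and fifty give more than $99\%$.

## V. Protocol Design

We first give two rules for a single slot, assuming that all $B_j$ are finite. Each takes weights $w\ge0$ and a flow $f\in\mathcal F$ with $f_{ij}=0$ whenever $\rho_{ij}=0$. We write
$$f_{jj}=p_j-\sum_{i\ne j}f_{ij},\qquad w_{jj}=0 .$$
Under both rules, a call to an interface is answered with its oldest remaining stored pair, if there is one. Fresh pairs never answer calls. At the end of the slot, interface $j$ keeps its $B_j$ youngest pairs.

### A. Priced Rule

This rule is used when $W\ge K$. Let the prices $y_1,\dots,y_K$ solve
$$p_jy_j=\sum_{i\in\mathcal K}f_{ij}c_{ij},\qquad\text{where }c_{ij}=[w_{ij}-\kappa_iy_i]^+ .\tag{2}$$
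After division by $p_j$, the right side maps $[0,\|w\|]^K$ into itself. It is a contraction in the maximum norm, since $\max_i\kappa_i<1$ by Lemma 1. Hence (2) has a unique solution in this cube, which can be found by iteration.

The number $c_{ij}$ is the *value* of a call from $i$ to $j$: the weight of the swap, less the worth of storing the caller. It need not equal $c_{ji}$, and $c_{jj}=0$.

*Priced Rule:*

1. A fresh pair at $i$ calls at most one other interface, choosing $j$ with probability $f_{ij}/p_i$. Independently, each interface $j$ receives a dummy call, regarded as coming from $j$, with probability $f_{jj}$.
2. Interface $j$ handles its calls in a fixed order of nonincreasing $c_{ij}$.
3. If an answered call has $c_{ij}>0$, the fresh pair at $i$ is swapped with the answering pair. If $c_{ij}=0$, the answering pair is discarded.
4. Each fresh pair that has not been swapped is admitted to its own memory.

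Every swap uses a fresh pair, so there are at most $K$ swaps.

### B. Sampling Rule

This rule is used when $W<K$.

*Sampling Rule:* Perform $W$ independent rounds. In each round, draw at most one node pair, choosing $\{i,j\}$ with probability $f_{ij}/W$, and call both of its interfaces. Send dummy calls to uncalled interfaces so that the total probability of calling $j$ in the round is $p_j/W$. If both calls of the drawn pair are answered, swap the two answering pairs. Discard all other answering pairs. After the last round, admit all fresh pairs.

### C. Frame Protocol

The protocol $\pi_{\mathrm{fr}}$ divides time into frames. Let
$$\nu(t)=1+\|A(t)\|,\qquad \ell(w)=(1+\|w\|)^{1/2}.$$

*Frame Protocol:* A frame starting in slot $s$ proceeds as follows.

1. Set $w=U(s)$ and $b_j=\min\{B_j,\lceil\ell(w)^{1/2}\rceil\}$. Keep only the $b_j$ youngest pairs at interface $j$. Throughout the frame, use $b_j$ in place of $B_j$, including in the yields. Let $\rho^w$ be the resulting vector (1).
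2. Choose $f\in\mathcal F$ to maximize $\sum_{\mathcal P}\rho^w_{ij}w_{ij}f_{ij}$, with $f_{ij}=0$ whenever $\rho^w_{ij}=0$.
3. Apply the appropriate rule in each slot. End the frame with the first slot $t$ for which $\sum_{\tau=s}^t\nu(\tau)\ge\ell(w)$.

The caps $b_j$ let us treat finite and infinite memories together. Given the yields, a frame requires one linear program and at most one solution of (2). The protocol never uses $\lambda$.

## VI. Stability Analysis

### A. Priced and Sampling Rules

The analysis of one slot has four steps. All expectations here are conditional on the memory states $X_j$ at the start of the slot, with $|X_j|\le B_j<\infty$. A prime denotes the state at the start of the next slot.

**Step 1**: Bound the service of a single memory.

Under the priced rule, admissions to a memory depend on the rest of the switch. The next lemma shows that such dependence cannot push the useful fraction of admitted pairs below $\kappa$.

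**Lemma 2.** *Fix $(p,B,h)$ with $B<\infty$ and $h$ nondecreasing. There is a function $v$, with $0\le v(X)\le|X|$, that has the following property.*

*Let $D$ be a finite sum of independent Bernoulli variables with $\mathbb ED=p$. Let $C\sim\mathrm{Bernoulli}(p)$ be independent of $D$. Let $Z\in\{0,1\}$ satisfy $Z\le C$, with otherwise arbitrary dependence on $(D,C)$. Update a fixed state $X$ with $D$ calls and admission $Z$, using independent randomness for the losses. Then*
$$\mathbb E\min\{D,|X|\}+\mathbb Ev(X')-v(X)\ \ge\ \kappa\,\mathbb EZ.\tag{3}$$
*If moreover $D$ is Bernoulli, $Z=C$, and $X\ne\emptyset$, then*
$$\mathbb Ev(X')-v(X)\le p\kappa-\frac p{1+p}.\tag{4}$$
*Finally, admitting one pair to an empty memory gives $\mathbb Ev(X')=\kappa$.*

*Proof:* See Appendix C. ∎

Write $v_j$ for this function at interface $j$, and $\Delta_j=\mathbb Ev_j(X_j')-v_j(X_j)$.

**Step 2**: Bound the reward of the priced rule by the prices.

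The calls to $j$ are independent events with probabilities $f_{ij}$, $i\in\mathcal K$. Their number $D_j$ has mean $p_j$ and is independent of $C_j$. Hence Lemma 2 applies, with $Z_j$ the admission at $j$.

Let $\alpha_{ij}$ be the probability that fewer than $|X_j|$ of the calls to $j$ ranked before that of $i$ are made. A call from $i$ to $j$ is made and answered with probability $r_{ij}=f_{ij}\alpha_{ij}$. Both $c_{ij}$ and $\alpha_{ij}$ are nonincreasing along the order at $j$, so
$$\sum_{i,k}f_{ij}f_{kj}(c_{ij}-c_{kj})(\alpha_{ij}-\alpha_{kj})\ge0 .$$
Expanding this and using (2) gives
$$\sum_ir_{ij}c_{ij}\ge y_j\sum_ir_{ij}=y_j\,\mathbb E\min\{D_j,|X_j|\}.$$

An answered call gives a swap exactly when $c_{ij}>0$, and then $w_{ij}=c_{ij}+\kappa_iy_i$. Also, $\sum_{j:c_{ij}>0}r_{ij}=p_i-\mathbb EZ_i$. Therefore
$$\mathbb E\langle w,F\rangle=\sum_{i,j}r_{ij}c_{ij}+\sum_i\kappa_iy_i(p_i-\mathbb EZ_i).$$
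Combining the last two displays with (3), we obtain
$$\mathbb E\langle w,F\rangle+\sum_jy_j\Delta_j\ge\sum_jp_j\kappa_jy_j.\tag{5}$$

**Step 3**: Bound the prices by the value of the flow.

Since $\kappa_j=\rho_j(1+\kappa_j)/2$, equation (2) gives
$$p_j\kappa_jy_j=\frac{\rho_j}2(p_jy_j+p_j\kappa_jy_j)\ge\frac{\rho_j}2\sum_{i\ne j}f_{ij}(c_{ij}+\kappa_jy_j).$$
Sum over $j$ and collect the two terms belonging to each node pair. Because $c_{ij}+\kappa_iy_i\ge w_{ij}$,
$$\sum_jp_j\kappa_jy_j\ge\sum_{\mathcal P}\frac{\rho_{ij}}2f_{ij}\,(c_{ij}+\kappa_iy_i+c_{ji}+\kappa_jy_j)\ge\sum_{\mathcal P}\rho_{ij}w_{ij}f_{ij}.\tag{6}$$

**Step 4**: Treat the sampling rule.

Here $D_j\sim\mathrm{Binomial}(W,p_j/W)$ and $Z_j=C_j$. Let $\alpha_j$ be the probability that $j$ still has a stored pair at the start of a round, averaged over the rounds. The draws in a round are independent of earlier rounds. This fact and a union bound give
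$$\mathbb E\min\{D_j,|X_j|\}=p_j\alpha_j,\qquad \mathbb EF_{ij}\ge f_{ij}(\alpha_i+\alpha_j-1).$$
By (3), $\Delta_j\ge p_j(\kappa_j-\alpha_j)$. For this rule, define $y_j=\sum_if_{ij}w_{ij}/p_j\in[0,\|w\|]$. The terms $\alpha_j$ then cancel, leaving
$$\mathbb E\langle w,F\rangle+\sum_jy_j\Delta_j\ge\sum_{\mathcal P}(\kappa_i+\kappa_j-1)w_{ij}f_{ij}=\sum_{\mathcal P}\rho_{ij}w_{ij}f_{ij}.$$

Together with (5) and (6), this proves the following.

**Lemma 3.** *Under either rule, $H=\sum_jy_jv_j(X_j)$ satisfies $0\le H\le\|w\|\sum_jB_j$ and*
$$\mathbb E\big[\langle w,F\rangle+H'-H\big]\ge\sum_{\mathcal P}\rho_{ij}w_{ij}f_{ij}.$$

### B. Frame Protocol

Suppose that $(1+2\epsilon)\lambda\in\Lambda(\rho)$ for some $\epsilon>0$. We may assume $\lambda\ne0$. The proof of stability has four steps.

**Step 1**: Introduce a Lyapunov function of linear growth.

Linear growth lets us avoid second moments. For $V\ge1$, let
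$$\Phi(u)=(V^2+\|u\|^2)^{1/2},\qquad g(u)=\nabla\Phi(u)=u/\Phi(u),\qquad g_t=g(U(t)).$$
The function $\Phi$ is convex and 1-Lipschitz, and its Hessian has norm at most $1/V$. It follows that
$$\|g(u)-g(u')\|\le\min\Big\{2,\ \frac{\|u-u'\|}V,\ \frac{2\|u-u'\|}{\Phi(u')}\Big\}.\tag{7}$$
Both rules give $\|\mu(t)\|\le K$, and $\|\lambda\|\le K$. So each of $A(t)-\mu(t)$, $A(t)-\lambda$, and $U(t+1)-U(t)$ has norm at most $K\nu(t)$.

Put $S_n=\sum_{t<n}\nu(t)$ and
$$\delta_n(V)=\mathbb E\big[KS_n\min\{2,KS_n/V\}\big],\qquad \eta_n=\mathbb E\Big\|\frac1n\sum_{t<n}A(t)-\lambda\Big\|.$$
For fixed $n$, dominated convergence gives $\delta_n(V)\to0$ as $V\to\infty$. The $L^1$ ergodic theorem gives $\eta_n\to0$.

We have $\Phi([u+z]^+)\le\Phi(u+z)\le\Phi(u)+\langle g(u+z),z\rangle$. Apply this with $u=U(t)$ and $z=A(t)-\mu(t)$, use (7), and sum over $t<T$. Since $\Phi(U(T))\ge\Phi(0)$,
$$\sum_{t<T}\mathbb E\langle g_t,\mu(t)\rangle\le\sum_{t<T}\mathbb E\langle g_t,A(t)\rangle+T\delta_1(V).\tag{8}$$

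**Step 2**: Bound the request term.

Let $T$ be a multiple of $n$, and split the slots into blocks of length $n$. In the sum of $\langle g_t,A(t)-\lambda\rangle$ over one block, replace $g_t$ by its value at the start of the block. By (7) and stationarity, the expected error is at most $\delta_n(V)$. The resulting sum has expectation at most $n\eta_n$, since $\|g\|\le1$. Hence
$$\sum_{t<T}\mathbb E\langle g_t,A(t)\rangle\le\sum_{t<T}\mathbb E\langle g_t,\lambda\rangle+T\big(\eta_n+\delta_n(V)\big).\tag{9}$$

**Step 3**: Bound the service term.

As $\|w\|\to\infty$, we have $\rho^w\to\rho$. Thus $(1+\epsilon)\lambda\in\Lambda(\rho^w)$ for all large $\|w\|$. By the choice of $f$, there is a constant $c_0$ such that, for all $w$,
$$q\sum_{\mathcal P}\rho^w_{ij}w_{ij}f_{ij}\ge(1+\epsilon)\langle w,\lambda\rangle-c_0 .$$

Let $w$ be the weight vector in force in slot $t$. Let $R(t)$ be the change of the corresponding $H$ during that slot, multiplied by $q/\Phi(w)$. Condition on the whole request sequence and on the history before slot $t$. This fixes $w$, and Lemma 3 applies because requests are exogenous. Dividing by $\Phi(w)$ and taking expectations gives
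$$\mathbb E\big[\langle g(w),\mu(t)\rangle+R(t)\big]\ge(1+\epsilon)\mathbb E\langle g(w),\lambda\rangle-c_0/V.\tag{10}$$

Since $\Phi(w)\ge\max\{V,\ell(w)^2/2\}$, we have $\ell(w)^{3/2}/\Phi(w)\le2V^{-1/4}$. The stopping rule ensures that $\|U(t)-w\|\le K\ell(w)$ in every slot of the frame. By (7),
$$\|g_t-g(w)\|\le4KV^{-1/4}.$$

Within a frame, complete or not, the terms $R(t)$ telescope. Their sum is at most
$$\frac{\|w\|\sum_jb_j}{\Phi(w)}\le\frac{2K\ell(w)^{5/2}}{\Phi(w)}\le4KV^{-1/4}\ell(w).$$
For a completed frame, $\ell(w)$ is at most the sum of $\nu(t)$ over the frame. For the frame containing slot $T-1$, $\ell(w)\le1+\|w\|\le S_T$. Therefore $\sum_{t<T}R(t)\le8KV^{-1/4}S_T$.

Summing (10) and using $\mathbb ES_T=T\,\mathbb E\nu(0)$ now gives
$$\sum_{t<T}\mathbb E\langle g_t,\mu(t)\rangle\ge(1+\epsilon)\sum_{t<T}\mathbb E\langle g_t,\lambda\rangle-c_1TV^{-1/4},\tag{11}$$
where $c_1$ does not depend on $T$ or $V$.

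**Step 4**: Conclude stability.

By (8), (9), and (11),
$$\frac\epsilon T\sum_{t<T}\mathbb E\langle g_t,\lambda\rangle\le\eta_n+2\delta_n(V)+c_1V^{-1/4}.$$
Let $\lambda_{\min}$ be the smallest positive rate. Queues of rate zero are almost surely empty. So $\|U(t)\|>V$ implies $\langle g_t,\lambda\rangle\ge\lambda_{\min}\|g_t\|\ge\lambda_{\min}/\sqrt2$, and
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P[\|U(t)\|>V]\le\frac{\sqrt2}{\epsilon\lambda_{\min}}\big(\eta_n+2\delta_n(V)+c_1V^{-1/4}\big).$$
Restricting $T$ to multiples of $n$ does not affect the left side. Letting $V\to\infty$ and then $n\to\infty$ proves the following theorem.

**Theorem 2.** *In the model of Section IV, $\pi_{\mathrm{fr}}$ stabilizes the switch for every request process whose mean satisfies $(1+\epsilon)\lambda\in\Lambda(\rho)$ for some $\epsilon>0$.*

Taking the closure gives the inner bound of Theorem 1.

## VII. Optimality of the Bound

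Suppose that interfaces $1$ and $2$ have the same parameters $(p,B,h)$, with $B<\infty$. We bound the rate of swaps between them in three steps. Any other use of their pairs counts as a discard, so it suffices to study these two interfaces alone.

**Step 1**: Show that swapping at once is optimal.

Let $J_n(X,Y)$ be the largest expected number of swaps in $n$ slots when the lists $X,Y$, including fresh pairs, are available in the first slot. Let $\bar J_n(X,Y)$ be the expectation of $J_n$ after both lists are cut to their $B$ youngest pairs, undergo losses and ageing, and receive the next fresh pairs.

We claim that $J_n$ and $\bar J_n$ are $\preceq$-nondecreasing in each argument, and that both satisfy
$$J(X,Y)\le1+J(X^-,Y^-).\tag{12}$$
This holds for $J_0=0$. Suppose that it holds for $J_n$.

Since $h$ is nondecreasing, losses can be coupled to preserve $\preceq$, so $\bar J_n$ is monotone. With common losses and arrivals, the successor of $X^-$ is the successor of $X$ with at most its oldest pair removed. The same holds for $Y$, so $\bar J_n$ satisfies (12).

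By monotonicity, it is best to swap the oldest pairs and keep the youngest. Thus
$$J_{n+1}(X,Y)=\max_{0\le s\le\min\{|X|,|Y|\}}\big\{s+\bar J_n(X^{|X|-s},Y^{|Y|-s})\big\},$$
which is monotone. If a maximizer has $s\ge1$, using $s-1$ at $(X^-,Y^-)$ proves (12) for $J_{n+1}$. If $s=0$ is a maximizer, use (12) for $\bar J_n$. This completes the induction.

By (12) for $\bar J_n$, the largest feasible $s$ is always optimal.

**Step 2**: Bound the optimal swap rate.

Under this optimal policy, at most one memory is nonempty at the start of a slot. Call its state $X$, with $X=\emptyset$ if both are empty. A swap occurs with probability $p$ if $X\ne\emptyset$, and with probability $p^2$ otherwise. Let $e_T$ be the expected fraction of the first $T$ slots with $X=\emptyset$. The expected number of swaps per slot is
$$p\,[1-(1-p)e_T].\tag{13}$$

When $X\ne\emptyset$, the other link supplies a Bernoulli call, so (4) applies. When $X=\emptyset$, the expected increase of $v(X)$ is $2p(1-p)\kappa\le2p\kappa$. Summing these drifts and using $v\ge v(\emptyset)=0$, we get
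$$0\le2\kappa e_T+(1-e_T)\Big(\kappa-\frac1{1+p}\Big).$$
Rearranging gives
$$1-e_T\le\frac{2(1+p)\kappa}{1+(1+p)\kappa}\le(1+p)\rho_1 .$$
Hence (13) is at most $p\,[p+(1-p^2)\rho_1]\le p(\rho_1+p)$.

**Step 3**: Evaluate two cases exactly.

Assume $p<1$, since (13) equals $1$ when $p=1$. If $h\equiv0$, the difference between the two stocks is a random walk on $\{-B,\dots,B\}$. It moves to each neighboring state with probability $p(1-p)$. Its stationary law is uniform, so $e_T\to1/(2B+1)$.

For a cutoff $L\le B$, track the age of the oldest stored pair, with state $0$ for empty memories. All pairs generated on the same link after the oldest one are still present. The history of the tracked age reveals nothing about those later slots, so the age is a Markov chain.

From $0$ the chain moves to $1$ with probability $2p(1-p)$. At age $z\ge1$, the oldest pair leaves with probability $p$ if $z<L$, and surely if $z=L$. If it stays, the next state is $z+1$. If it leaves, the next state is at most $a$ with probability $(1-p)^{z-a}$, for $0\le a\le z$.

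Give weight $1$ to state $0$ and weight $2p$ to each other state. Across the cut between $a$ and $a+1$, the upward flow is $2p(1-p)$. The downward flow is
$$2p\Big[p\sum_{z=a+1}^{L-1}(1-p)^{z-a}+(1-p)^{L-a}\Big]=2p(1-p).$$
So these weights are stationary. State $0$ is reachable from every state, and hence $e_T\to1/(2pL+1)$.

By (14) in Appendix A, a stable rate $\lambda_{12}$ is at most $q$ times the upper limit of (13). We have proved the following.

**Theorem 3.** *Let interfaces $1$ and $2$ have the same parameters $(p,B,h)$, with $B<\infty$ and $h$ nondecreasing. For any $K$ and $W$, every $\lambda\in\Lambda^*$ satisfies*
$$\frac{\lambda_{12}}{qp}\le\begin{cases}\rho_1+p,&\text{in all cases},\\[1mm] 1-\dfrac{1-p}{2B+1},&\text{if }h\equiv0,\\[3mm] 1-\dfrac{1-p}{2pL+1},&\text{for a cutoff }L\le B.\end{cases}$$

Let $\theta^*$ be the largest $\theta$ for which $\theta\Lambda\subseteq\Lambda^*$. In the setting of Theorem 3, the vector with $\lambda_{12}=qp$ and all other rates zero lies in $\Lambda$. Theorems 1 and 3 and Lemma 1 therefore give the following, where the first part uses $p\to0$.

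**Corollary 1.** *Fix $K\ge2$ and $W\ge K$.*

1. *With memory size $B<\infty$ at every interface and no losses,*
$$\inf_{p_1,\dots,p_K}\theta^*=\frac{2B}{2B+1}.$$
2. *With a common cutoff $L$ and a common finite memory size $B\ge L$,*
$$\frac{1-p}{2pL+1}\ \le\ \sup_{p_1,\dots,p_K\ge p}(1-\theta^*)\ \le\ \frac1{2pL+1}.$$
3. *For identical interfaces $(p,B,h)$ with $B<\infty$ and $h$ nondecreasing,*
$$\frac{2\kappa}{1+\kappa}\le\theta^*\le\frac{2\kappa}{1+\kappa}+p .$$

## VIII. Conclusion

We have bounded the capacity lost to finite memory and finite lifetime through one number per interface. When $K$ swaps per slot are allowed, the bound does not deteriorate with $K$. For identical finite memories, it is tight in the limit of weak links. A protocol that does not know the request rates achieves it.

These results concern the guaranteed fraction of $\Lambda$, and they do not describe the whole boundary of $\Lambda^*$. Two further questions remain open. One is the optimal constant for $W<K$, where without losses we place the worst-case fraction between $(B-1)/(B+1)$ and $2B/(2B+1)$. The other is the exact dependence on link probabilities close to one.

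## Appendix A: Proof of Theorem 1

It remains to prove the outer bound. This is the necessity statement of [1], and we include a proof that uses only first moments.

Suppose that some protocol is stable for some request process with mean $\lambda$. For each $\delta>0$, the time average of $\mathbb P[\|U(t)\|>\delta t]$ tends to zero. Hence $U(t_n)/t_n\to0$ in probability along some sequence $t_n\to\infty$.

We have $0\le U(t)/t\le\frac1t\sum_{\tau<t}A(\tau)$, and the right side converges in $L^1$. By uniform integrability, $\mathbb EU(t_n)/t_n\to0$.

Whether or not end-to-end pairs are stored, $U(t)\ge\sum_{\tau<t}(A(\tau)-\mu(\tau))$. Since $\mathbb E\mu(\tau)=q\,\mathbb EF(\tau)$,
$$\lambda\le\frac q{t_n}\sum_{\tau<t_n}\mathbb EF(\tau)+o(1).\tag{14}$$
The time averages of $\mathbb EF(\tau)$ lie in $\mathcal F$, because each link pair is used at most once and each slot has at most $W$ swaps. The set $\mathcal F$ is compact and closed under decreasing coordinates within the nonnegative orthant. Therefore $\lambda\in\Lambda$. ∎

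## Appendix B: Proof of Lemma 1

It suffices to treat finite $B$.

*Part 1.* Run two reference queues with the same calls and admissions, with parameters $B\le\tilde B$ and $h\ge\tilde h$. Calls, admissions, and truncation preserve $X\preceq\tilde X$. Losses can be coupled to preserve it too, because $h(a_k)\ge\tilde h(\tilde a_k)$. So the second queue answers at least as many calls.

*Part 2.* Generate the geometric calls by a sequence of independent steps. Each step is a call with probability $r=p/(1+p)$, and otherwise it completes the slot. The type of a step is independent of the current state. So $\kappa$ is the long-run fraction of steps at which the memory is nonempty.

For $h\equiv0$, the stock moves down with probability $r$ and up with probability $(1-r)p=r$, within $\{0,\dots,B\}$. Its stationary law is uniform, which gives the claim.

*Part 3.* Use the same steps, and track the age of the oldest pair, with $0$ for an empty memory. As in Section VII, this is a Markov chain. Its transitions are as follows.

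- A call in state $z\ge1$ leads to a state at most $a$ with probability $(1-p)^{z-1-a}$, for $0\le a<z$.
- Completing a slot moves $0$ to $1$ with probability $p$, and moves $z$ to $z+1$ for $1\le z<L$.
- Completing a slot in state $L$ leads to a state at most $a$ with probability $(1-p)^{L-a}$.

Give weight $1$ to state $0$ and weight $p$ to each other state. Across the cut between $a$ and $a+1$, the upward flow is $p(1-r)$. The downward flow is
$$p\Big[r\sum_{z=a+1}^L(1-p)^{z-1-a}+(1-r)(1-p)^{L-a}\Big]=p(1-r),$$
because $r=p(1-r)$. These weights are therefore stationary. State $0$ is reachable from every state, so the memory is empty at a fraction $1/(pL+1)$ of the steps.

*Part 4.* The claim is trivial for $\gamma>p$. Otherwise, by Part 1, we may take $h(a)=\gamma$ for $a<L$ and $h(a)=1$ for $a\ge L$, and reduce the memory to any size $1\le b\le B$. This queue loses pairs at rate $p(1-\kappa)$. We bound the three kinds of loss, using comparison queues with the same calls and admissions.

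- *Overflow.* The stock never exceeds that of a queue with memory $b$ and $h\equiv0$. Every overflow is accompanied by one in that queue. By Part 2, the rate is at most $p/(b+1)$.
- *Expiry at age $L$.* The pairs held are always a subset of those held by a queue with cutoff $L$ and memory $L$. Calls preserve this inclusion, since the oldest pair of the larger set, if present in the smaller, is also oldest there. By Part 3, the rate is at most $p/(pL+1)$. It is zero if $L=\infty$.
- *Earlier random losses.* Their rate is at most $\gamma b$.

Adding these bounds and taking $b=\min\{B,\lfloor\sqrt{p/\gamma}\rfloor\}$, or $b=B$ if $\gamma=0$, proves the claim. ∎

## Appendix C: Proof of Lemma 2

**Step 1**: Identify a class of functions preserved by an update.

Let $\mathcal C$ be the set of real functions $\phi$ on finite lists that are $\preceq$-nondecreasing and satisfy
$$\phi(X)-\phi(X\setminus k)\le\phi(X^k)-\phi(X^{k-1})\le1,\qquad1\le k\le|X|.\tag{15}$$
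This set is closed under mixtures, addition of constants, and pointwise limits. Define the operators
$$\begin{aligned}\mathsf D\phi(X)&=\mathbf 1\{X\ne\emptyset\}+\phi(X^-),&\mathsf N\phi(X)&=\phi(0X),\\ \mathsf T\phi(X)&=\phi(X^B),&\mathsf S\phi(X)&=\mathbb E\,\phi(\text{aged survivors of }X).\end{aligned}$$
We show that each maps $\mathcal C$ into itself.

Monotonicity is immediate for $\mathsf D$, $\mathsf N$, and $\mathsf T$. For $\mathsf S$ and $X\preceq\tilde X$, couple the losses so that the $k$th pair of $\tilde X$ survives whenever the $k$th pair of $X$ does. This is possible because $h$ is nondecreasing. It remains to check (15).

- For $\mathsf N$, apply (15) to $0X$ with index $k+1$.
- For $\mathsf S$, use the same losses in all four lists. If pair $k$ is lost, both differences vanish. Otherwise apply (15) to the list of survivors.
- For $\mathsf T$, both differences vanish if $k>B$. If $k\le B$, use $(X\setminus k)^B\succeq X^B\setminus k$ and apply (15) to $X^B$.
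- For $\mathsf D$, the middle expression in (15) equals $1$ if $k=1$, and equals $\phi(X^{k-1})-\phi(X^{k-2})\le1$ if $k\ge2$. The first inequality is an equality when $k=|X|$. For $k<|X|$, put $Y=X^-$. The left side is $\phi(Y)-\phi(Y\setminus k)\le1$, which settles $k=1$. For $k\ge2$, we have $Y\setminus k\succeq Y\setminus(k-1)$, so
$$\phi(Y)-\phi(Y\setminus k)\le\phi(Y)-\phi(Y\setminus(k-1))\le\phi(X^{k-1})-\phi(X^{k-2}).$$

We need two consequences for $\phi\in\mathcal C$. First, (15) with $k=1$ gives
$$\phi(0X)-\phi(X)\le\phi((0))-\phi(\emptyset).\tag{16}$$
Second, for $1\le k<|X|$ we have $X^{k+1}\setminus k\preceq X^k$. Applying (15) to $X^{k+1}$ gives
$$0\le\phi(X^{k+1})-\phi(X^k)\le\phi(X^k)-\phi(X^{k-1})\le1.\tag{17}$$

**Step 2**: Construct $v$.

Let $Q_n(X)$ be the expected number of calls answered in $n$ slots by the reference queue started from $X$. Then $Q_0=0$ and, with $\mathsf I$ the identity,
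$$Q_{n+1}=\sum_{d\ge0}\mathbb P[G=d]\;\mathsf D^d\big((1-p)\mathsf I+p\mathsf N\big)\mathsf T\mathsf S\,Q_n.\tag{18}$$
By Step 1, $Q_n\in\mathcal C$. In particular, $0\le Q_n(X)-Q_n(\emptyset)\le|X|$.

Updates can be coupled to preserve $\preceq$. So in every slot, the queue started from $X$ answers at least as many calls as the queue started empty. Hence $Q_n(X)-Q_n(\emptyset)$ is nondecreasing in $n$. Its limit $v$ lies in $\mathcal C$ and satisfies $0\le v(X)\le|X|$.

Put $u=\mathsf T\mathsf Sv$ and $\bar u=(1-p)u+p\mathsf Nu$. Both lie in $\mathcal C$, and $u(\emptyset)=0$. Evaluating (18) at $\emptyset$ shows that
$$Q_{n+1}(\emptyset)-Q_n(\emptyset)\to p\,u((0)).$$
Thus the limit defining $\kappa$ exists and equals $u((0))$. This is the last assertion of the lemma.

Fix $X$ and define
$$\psi(d)=\min\{d,|X|\}+\bar u(X^{|X|-d}).$$
Subtracting $Q_n(\emptyset)$ from (18) and passing to the limit gives
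$$v(X)+p\kappa=\mathbb E\psi(G).\tag{19}$$
For $d<|X|$, the increment $\psi(d+1)-\psi(d)$ equals $1-[\bar u(X^{|X|-d})-\bar u(X^{|X|-d-1})]$. For $d\ge|X|$ it is zero. By (15) and (17), $\psi$ is bounded and concave, with increments in $[0,1]$.

**Step 3**: Compare the call distributions.

Concavity gives $\psi(s+m)\le\psi(s)+m[\psi(s+1)-\psi(s)]$ for integers $s,m\ge0$, with equality for $m\in\{0,1\}$. So replacing one Bernoulli summand of $D$ by an independent Poisson variable of the same mean cannot increase $\mathbb E\psi(D)$. Replacing all of them yields $\mathbb E\psi(D)\ge\Psi(p)$, where $\Psi(x)=\mathbb E\psi(\mathrm{Poisson}(x))$.

The function $\Psi$ is concave, since $\Psi''$ is an expected second difference of $\psi$. The variable $G$ is Poisson with a random parameter that is exponential with mean $p$. Jensen's inequality and (19) give
$$\mathbb E\psi(D)\ge\Psi(p)\ge\mathbb E\psi(G)=v(X)+p\kappa.\tag{20}$$

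**Step 4**: Prove (3) and (4).

Let $Y=X^{|X|-D}$. By (16), $u(0Y)-u(Y)\le\kappa$. Since $Z\le C$,
$$\mathbb Ev(X')=\mathbb E\big[u(Y)+Z\,(u(0Y)-u(Y))\big]\ge\mathbb E\big[u(Y)+C\,(u(0Y)-u(Y))\big]-\kappa\,\mathbb E[C-Z].$$
As $C$ is independent of $D$, the right side equals $\mathbb E\bar u(Y)-\kappa(p-\mathbb EZ)$. Adding $\mathbb E\min\{D,|X|\}$ and using (20) proves (3).

Now let $D$ be Bernoulli, $Z=C$, and $X\ne\emptyset$. Write $\beta=\psi(1)-\psi(0)\in[0,1]$. Then
$$p+\mathbb Ev(X')=\psi(0)+p\beta .$$
Since $\psi$ is nondecreasing and $\mathbb P[G\ge1]=p/(1+p)$, equation (19) gives
$$v(X)+p\kappa\ge\psi(0)+\frac p{1+p}\beta .$$
Subtracting, we obtain
$$\mathbb Ev(X')-v(X)\le p\kappa-p+\frac{p^2}{1+p}=p\kappa-\frac p{1+p},$$
which is (4). ∎
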